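# ORACLE BOUNDS FOR LINEARLY CONSTRAINED CONVEX OPTIMIZATION WITH A BARRIER-COMPATIBLE OBJECTIVE AT HIGH ACCURACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interior-point methods for linearly constrained convex optimization (LCCO) in $n$ variables, including Darvay's predictor-corrector algorithm, come with iteration bounds of order $\sqrt n\,L$, where $L=\log(n/\epsilon)$. We ask how far this bound can be lowered when only evaluations of the objective, its gradient and its Hessian are counted. We consider deterministic algorithms, an exactly centered starting point, and objectives that are compatible with the logarithmic barrier with a fixed constant $\beta\ge1$. For $\sqrt n\le L\le n$ we prove that $(nL)^{2/3}$ evaluations are necessary and sufficient, up to powers of $\log n$. At $L=n$ this gives $n^{4/3}$ in place of $n^{3/2}$. For $8\log n\le L\le\sqrt n$ the same construction shows that only logarithmic factors can be gained. The upper bound allows unrestricted computation between evaluations.

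2020 *Mathematics Subject Classification.* 90C25, 90C51, 90C60.

*Key words and phrases.* Linearly constrained convex optimization, interior-point methods, oracle complexity, resisting oracle, logarithmic barrier.

## 1. Introduction

The bound $O(\sqrt n\,L)$, with $L=\log(n/\epsilon)$, has been the benchmark for interior-point methods (IPMs) in LCCO for three decades. Kortanek and Zhu [9] obtained a bound of this type under a scaled Lipschitz condition. The theory of Nesterov and Nemirovski [14] yields it for every objective that is compatible with the logarithmic barrier; see also den Hertog, Jarre, Roos and Terlaky [7].

Zhang, Bai and Wang [17] reached the same order with Darvay's square-root direction, and Darvay [5] did so with a predictor-corrector algorithm. The theorem in [5] concerns the product $x^Ts$. This product is the duality gap when dual feasibility holds, but a linearized step need not preserve dual feasibility for a nonquadratic objective. We therefore measure the error by the objective value, and assume compatibility.

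Lower bounds such as those of Todd and Ye [15] and of Allamigeon, Gaubert and Vandame [2] concern particular families of IPMs. Bounds for arbitrary algorithms belong to the oracle model of Nemirovski and Yudin [13], in which cutting-plane methods need $O(nL)$ calls. Vladu [16] has studied IPMs with a gradient oracle for the barrier. The lower bounds for smooth problems in [1, 3, 6, 12] rest on chains that spend a new dimension on each call. We shall need chains that are much longer than the dimension.

We prove that, for a fixed compatibility constant $\beta\ge 1$, a centered start and $8\log n\le L\le n$, the deterministic second-order oracle complexity of LCCO is
$$\min\{\sqrt n\,L,\ (nL)^{2/3}\}$$
up to powers of $\log n$. Our main concern is the second branch, for which we know of no earlier lower or upper bound. The lower bound applies to every deterministic IPM that evaluates the objective at a bounded number of points per iteration.

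Several tools are borrowed. Resisting oracles and smoothed maxima come from [13, 6, 1]. The exponent $2/3$ for optimization by small Euclidean balls is due to Carmon et al. [4]. We derive the version that we need by an accelerated level method in the manner of Lan [10] and Loginov et al. [12], with a local Newton method as in Karimireddy, Stich and Jaggi [8]. Cutting at a mean goes back to Levin [11]. The new ingredients are an adversary that gives up one coordinate only after many calls, a smoothing that preserves compatibility across all scales, and a potential that keeps the mean of the possible solutions close to the iterate.

Products, quotients, absolute values and inequalities of vectors are componentwise. We write $e$ for the all-one vector, $1_S$ for the indicator vector of a set $S$, and $x(S)=1_S^Tx$. The norm $\|\cdot\|$ is Euclidean, and $H_x(h)=h^T\nabla^2f(x)h$. Throughout, $n$ exceeds a suitable absolute constant.

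Section 2 defines the model and proves the lower bound. Section 3 gives the matching algorithm, and Section 4 lists what remains open.

## 2. The lower bound

We study the problem
$$(P)\qquad f^*=\min\{f(x): Ax=b,\ x\ge0\},$$
where $f$ is convex and continuous on the nonnegative orthant and $C^3$ in its interior. Let $\mathcal F$ be the set of strictly feasible points. As in [5], the pair $x^0=s^0=e$ lies on the central path:
$$Ae=b,\qquad \nabla f(e)-e\in\operatorname{range}A^T. \tag{1}$$
Compatibility with constant $\beta$ means that
$$|\nabla^3f(x)[h,h,h]|\le\beta\,\|h/x\|\,H_x(h)\qquad(x\in\mathcal F,\ Ah=0). \tag{2}$$

An algorithm knows $A,b,\beta,\epsilon$. An oracle call at any $x>0$ returns $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)$, and all other computation is free. Let $\mathcal N_\beta(n,\epsilon)$ be the least number of calls with which a deterministic algorithm finds a feasible $x$ with $f(x)\le f^*+\epsilon$ for every problem satisfying (1) and (2).

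Put $k=\lceil20\log_2n\rceil$. Let $\zeta_1,\zeta_2,\dots$ be independent random variables with density $\pi(z)$ proportional to $(1-(8z-3)^2)^k$ on $[\frac14,\frac12]$. The first lemma turns a maximum of affine functions into a compatible function.

**Lemma 2.1** *Let $a_1,\dots,a_J$ be affine functions, where $J\le n^2$. Suppose that vectors $g$, $d_j$ and numbers $\kappa_j>0$ satisfy*
$$|\nabla a_j-g|\le d_j,\qquad \|d_j\|^2\le n^4\kappa_j .$$
*Put $\eta_j(x)=(\kappa_j^2+\|d_jx\|^2)^{1/2}$. Then*
$$f(x)=\frac{\|x\|^2}{2n^2}+\mathbb E\max_j\,\big(a_j(x)+\zeta_j\eta_j(x)\big) \tag{3}$$
*is convex and $C^3$ on $\mathbb R^n$. It satisfies (2) for all $x>0$ and all $h$, with $\beta=O(k^2)$.*

Proof: Convexity is clear. Let $\Pi$ be the distribution function of $\zeta_j$, let $\dot\pi=d\pi/dz$, and put $\tau=n^{-19}$. We have $\pi=O(k)$. Distinguishing whether $(8z-3)^2\le\frac12$, and then integrating from either end of the support, we get
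$$|\dot\pi|\le32k\pi+\tau,\qquad \pi\le64k\,\Pi(1-\Pi)+\tau. \tag{4}$$
Consider at most $n^2$ numbers $z_i$, and write $\pi_i=\pi(z_i)$ and $\Pi_i=\Pi(z_i)$. Either $\sum_i(1-\Pi_i)\le k$ or $\prod_i\Pi_i\le\exp(-k)$. In both cases (4) gives
$$\sum_l\pi_l\prod_{i\ne l}\Pi_i\le64k^2\prod_i\Pi_i+2n^2\tau. \tag{5}$$

Subtracting a linear function, we may assume $g=0$. Fix $x>0$ and $h$ with $\|h/x\|=1$, and let primes denote derivatives along $h$. Then
$$|a_j'|,\ |\eta_j'|\le\min\{\eta_j,\|d_j\|\|h\|\},\qquad 0\le\eta_j''\le n^4\|h\|^2,\qquad \eta_j'''=-3\eta_j'\eta_j''/\eta_j .$$
For a real variable $y$ put
$$z_j=\frac{y-a_j}{\eta_j},\qquad v_j=a_j'+z_j\eta_j',\qquad \theta_j=\frac{\eta_j'}{\eta_j}.$$
Thus $z_j'=-v_j/\eta_j$. The support of $\pi_j$ is a $y$-interval of length $\eta_j/4$, and on it
$$|v_j|\le2\eta_j,\qquad v_j^2\le4n^4\eta_j\|h\|^2. \tag{6}$$

Let $G$ be the expectation in (3). Locally $G=y_0+\int_{y_0}^\infty(1-\prod_i\Pi_i)\,dy$ for a sufficiently small $y_0$. This formula is valid near any point of $\mathbb R^n$, so $G$ is $C^3$. Let $\Pi_{(j)}$ and $\Pi_{(jl)}$ denote the product with the indicated factors omitted. We have
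$$G'=\sum_j\frac1{\eta_j}\int v_j\pi_j\Pi_{(j)}\,dy .$$
Use $z_j$ as the integration variable in the $j$th term, differentiate, and return to $y$. With $\phi_{jl}=\pi_j\pi_l\Pi_{(jl)}$, this gives $G''=\sum_jX_j+\sum_{j<l}X_{jl}$, where
$$X_j=\frac{\eta_j''}{\eta_j}\int z_j\pi_j\Pi_{(j)}\,dy,\qquad X_{jl}=\frac1{\eta_j\eta_l}\int(v_j-v_l)^2\phi_{jl}\,dy .$$

We now differentiate these nonnegative terms. Call a quantity *negligible* if it is $O(k^2n^6\tau)\|h\|^2$. By (4)–(6), both $\phi=\pi_j\Pi_{(j)}$ and $\phi=\phi_{jl}$ satisfy $|\phi'|\le O(k^2)(\phi+n^2\tau)$. Hence $|X_j'|=O(k^2)X_j$ up to a negligible error. Likewise, $X'_{jl}$ is the sum of $O(k^2)X_{jl}$, a negligible error, and
$$\frac2{\eta_j\eta_l}\int(v_j-v_l)(v_j'-v_l')\phi_{jl}\,dy. \tag{7}$$
Label the pair so that $\eta_j\le\eta_l$, and write
$$v_j'-v_l'=(z_j\eta_j''-z_l\eta_l'')-\theta_l(v_j-v_l)-v_j(\theta_j-\theta_l).$$
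The middle term contributes at most $2X_{jl}$ to (7).

For the first term, fix an index $j$ and collect the contributions containing $\eta_j''$ from all pairs. By (6) their total is at most
$$\frac{2\eta_j''}{\eta_j}\int\pi_j\sum_{l\ne j}\Big(1+\frac{\eta_j}{\eta_l}\Big)\pi_l\Pi_{(jl)}\,dy .$$
We bound the part with coefficient $1$ by (5). The other part of the integral is
$$\int\eta_j\pi_j\,\partial_y\Pi_{(j)}\,dy=-\int\dot\pi(z_j)\Pi_{(j)}\,dy,$$
which we bound by (4). The total is $O(k^2)X_j$ plus a negligible error.

For the last term, let $\bar\phi=\max_y\phi_{jl}$. If $\bar\phi\le\tau$, the contribution is negligible by (6). Otherwise (4) and the monotonicity of $\Pi_{(jl)}$ give $\partial_y\phi_{jl}\ge-O(k)\bar\phi/\eta_j$. So $\phi_{jl}\ge\bar\phi/2$ on an interval of length $\Omega(\eta_j/k)$. Since $v_j-v_l$ is affine in $y$ with slope $\theta_j-\theta_l$, we obtain
$$\int v_j^2(\theta_j-\theta_l)^2\phi_{jl}\,dy\le\bar\phi\,\eta_j^3(\theta_j-\theta_l)^2\le O(k^3)\int(v_j-v_l)^2\phi_{jl}\,dy .$$
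By the Cauchy–Schwarz inequality the contribution is $O(k^{3/2})X_{jl}$.

There are $O(n^4)$ negligible errors, so $|G'''|\le O(k^2)G''+n^{-2}\|h\|^2$. The quadratic term in (3) absorbs the last summand. ■

The adversary will choose its sets by the following standard sampling argument.

**Lemma 2.2** *Let $0<p\le1$, and let at most $n^2$ nonnegative vectors indexed by a finite set $U$ be given. There is a set $C\subseteq U$ such that each of these vectors $y$ satisfies*
$$|y(C)-p\,y(U)|\le\sqrt{kp\,y(U)\|y\|_\infty}+k\|y\|_\infty .$$
*In particular, $y(C)\le2p\,y(U)+2k\|y\|_\infty$.*

Proof: Include each index independently with probability $p$. The variance of $y(C)$ is at most $p\,y(U)\|y\|_\infty$. By Bernstein's inequality, each estimate fails with probability at most $2\exp(-k/2)<n^{-2}$. ■

We turn to the construction. Fix positive integers $K,T,t$, and put
$$m=10^6t^2k^2,\qquad s=10tm,\qquad \Lambda=\frac n{8T},\qquad \rho_E=n^{-3E}.$$
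Assume that
$$20000\,sT^2\le n,\qquad 2KT\le n. \tag{8}$$

The adversary works in stages $E=1,\dots,K$. A stage has $T$ rounds, and a round has $t$ steps. Each round ends by *retiring* one index. Let $I_E$ be the set of indices retired in stage $E$, and $N_E$ the set of those not retired before stage $E$. Then $|N_E|\ge n/2$. For $E\le K+1$ define
$$\psi_E(x)=-\sum_{E'<E}\Big(\frac{\rho_{E'}^2\Lambda}4+\frac{\rho_{E'}\Lambda}{n^2}\,x(I_{E'})\Big).$$
A *piece* of stage $E$ is specified by a vector $\ell$ supported on $N_E$ and an offset $o$. It enters (3) with
$$a(x)=\psi_E(x)+\rho_E\ell^Tx-\rho_E^2o,\qquad d=\rho_E\big(|\ell|+1_{N_E}/n\big),\qquad\kappa=\rho_E^2 .$$

Below, to *sample* a set means to apply Lemma 2.2 to $e$ and to all vectors recorded so far in the current stage, restricted to that set.

**Construction 2.1**

1. At the start of stage $E$, create the *guard*, the piece with $\ell=n1_{N_E}$ and $o=n^2/2$.

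2. At the start of round $r$, delete from $N_E$ the earlier pools of this stage. Delete also every $i$ such that $y_i>\nu m/k$ for some $\nu\ge1$ and some $y$ recorded in round $r-\nu$. Sample the remaining set $W$ with $p=2s/|W|$, and take $s$ of the sampled indices as the *pool* $S_1$.

3. Given a query $x$, put $y=x/\rho_E$. If $y(N_E)>n$, perform no step. Otherwise record $y$ and perform the next step $j$ of the round:
   - Let $B_j$ consist of $m$ indices of $S_j$ with the largest $y_i$, and put $U_j=S_j\setminus B_j$.
   - Sample $C_j\subseteq U_j$ with $p=1/(10t)$, and put $S_{j+1}=U_j\setminus C_j$.
   - Create the piece with $\ell_j=1_{B_j}+20t\,1_{C_j}-1_{U_j}$ and $o=200sr+2j$.

   In either case, answer the query by (3), using the pieces created so far.

4. After step $t$, retire any index of $S_{t+1}$.

If the queries end early, the construction is completed with dummy queries $x=0$.

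On the recorded vectors, $\ell_j$ behaves like $1_{S_j}$. However, its coefficient is $-1$ at every index that may still retire in the round. The next lemma makes the first property precise.

**Lemma 2.3** *The construction is well defined. If $y$ is recorded at step $j$ of round $r$, then:*

(a) *$\ell_j^Ty\ge0$, and $\ell_j^Ty\ge\ell_l^Ty+\|\ell_ly\|$ for every later step $l$ of that round;*

(b) *$\|\ell y\|_1\le89\nu s$ for every piece of round $r+\nu$ of the same stage, where $\nu\ge1$.*

Proof: Earlier pools contain at most $sT\le n/8$ indices. The other deletions remove at most $\sum_{\nu\le T}tnk/(\nu m)\le n/8$ indices. Hence $|W|\ge n/4$, and the sample of $W$ has at least $2s-\sqrt{2ks}-k\ge s$ elements. Since $|C_j|\le3m$, a round removes at most $4tm<s$ indices from its pool. So all choices can be made.

For (a), let $\theta=\max_{i\in U_j}y_i$. For $l\ge j$, Lemma 2.2 gives
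$$|\ell_l^Ty-y(S_l)|=20t\,\Big|y(C_l)-\frac{y(U_l)}{10t}\Big|\le20t(\sqrt{km}+k)\theta\le\frac{m\theta}{25}.$$
For $l>j$ we also have
$$\|\ell_ly\|\le(\sqrt s+20t\sqrt{3m})\theta\le\frac{m\theta}{25}.$$
Now $y(S_j)\ge y(B_j)\ge m\theta$, and $y(S_j)-y(S_l)\ge y(B_j)$ for $l>j$. This yields (a).

For (b), the pool of round $r+\nu$ satisfies $y(S_1)\le16s+2\nu m\le17\nu s$. Each set $C_l$ of that round satisfies $20t\,y(C_l)\le4y(S_1)+4\nu s$. Thus $\|\ell y\|_1\le5y(S_1)+4\nu s\le89\nu s$. ■

From now on $f$ denotes the function (3) formed from all the pieces. We check that the answers are consistent with it.

**Lemma 2.4** *Let $x\ge0$ be a query of stage $E$. Let $a$ be the piece created for it, or the guard of stage $E$ if no step was performed. Then*
$$a(x)\ge\psi_E(x)-\rho_E^2\Lambda/8,$$
*and $a(x)>\tilde a(x)+\tilde\eta(x)/2$ for every piece $\tilde a$ created after $a$. Consequently, near $x$ the function $f$ coincides with the function used for the answer.*

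Proof: Put $y=x/\rho_E$ and $\sigma=y(N_E)$. Every piece $(\ell,o)$ of stage $E$ satisfies
$$\tilde a+\tilde\eta/2\le\psi_E+\rho_E^2\Big(\ell^Ty+\tfrac12\|\ell y\|+\max\{1,\sigma/n\}-o\Big). \tag{9}$$
All pieces have $\|\ell\|_\infty\le n$ and $o\ge2$. Hence those of later stages satisfy
$$\tilde a+\tilde\eta/2\le\psi_E+\rho_E^2\big(-\Lambda/4+2\sigma/n^2\big). \tag{10}$$

If $\sigma>n$, the guard exceeds $\psi_E+\rho_E^2n\sigma/2$. This is larger than (10). It is also larger than (9) for the other pieces of the stage, since they have $\|\ell\|_\infty\le20t$.

Suppose that $\sigma\le n$ and that $y$ is recorded at step $j$ of round $r$. By Lemma 2.3(a) and (8),
$$a\ge\psi_E-\rho_E^2(200sr+s)\ge\psi_E-\rho_E^2\Lambda/8 .$$
This exceeds (10). Later pieces of the same round are dominated by Lemma 2.3(a) and (9), because their offsets are larger by at least $2$. For round $r+\nu$, Lemma 2.3(b) bounds the bracket in (9) by
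$$134\nu s+1-200s(r+\nu)<-200sr-s .$$
The strict inequalities persist near $x$. Since $0<\zeta_j\le\frac12$, no later piece attains the maximum in (3) there. ■

It remains to see that no query comes close to optimality.

**Lemma 2.5** *The function $f$ satisfies the hypotheses of Lemma 2.1, and $\nabla f(e)=\mu e$ for some $0<\mu<1$. Every query $x$ satisfies*
$$f(x)-\min_{x'\ge0}f(x')\ge n^{-6K}.$$

Proof: Define $\hat x_i=\rho_E\Lambda$ for $i\in I_E$, and $\hat x_i=0$ if $i$ never retires. There are $K(Tt+1)\le n^2$ pieces. Take $g=-\hat x/n^2$. A piece of stage $E$ has $\nabla a-g=\rho_E\ell+\hat x1_{N_E}/n^2$, so $|\nabla a-g|\le d$. Also $\|d\|^2\le n(n+1)^2\rho_E^2\le n^4\kappa$.

The case $\sigma>n$ of the preceding proof shows that the first guard dominates all other pieces near $e$. By symmetry $\nabla f(e)=\mu e$, and differentiation gives $0<\mu\le3n^{-2}$.

Next we evaluate (9) at $\hat x$. On $N_E$, the vector $y=\hat x/\rho_E$ equals $\Lambda$ on $I_E$ and has total mass at most $n^{-2}$ elsewhere. In particular $\sigma\le n/4$, so for the guard the bracket in (9) is at most $1-n^2/8\le-\Lambda/2$. Any other piece has coefficient $-1$ at the index retired in its round, and coefficient $0$ on the rest of $I_E$. Its bracket is at most $-\Lambda/2+2-o\le-\Lambda/2$. Moreover,
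$$\psi_E(\hat x)-\psi_{K+1}(\hat x)=\sum_{E'=E}^K\rho_{E'}^2\Lambda\Big(\frac14+\frac1{8n}\Big)\le\frac{\rho_E^2\Lambda}2 .$$
Therefore $f(\hat x)\le q(\hat x)$, where $q(x)=\|x\|^2/(2n^2)+\psi_{K+1}(x)$. The quadratic $q$ is minimized at $\hat x$. At a query of stage $E$, Lemma 2.4 gives
$$f(x)\ge q(x)+\rho_E^2\Lambda/8\ge f(\hat x)+\rho_K^2 .\qquad■$$

We can now choose the parameters.

**Theorem 2.6** *There is an absolute constant $c>0$ such that, for $\beta\ge1$ and $8\log n\le L\le n$,*
$$\mathcal N_\beta(n,\epsilon)\ge\frac{c}{\log^8n}\,\min\{\sqrt n\,L,\ (nL)^{2/3}\}.$$

Proof: Let $\beta_0=O(\log^2n)$ bound the constant of Lemma 2.1 in dimensions up to $n$, and put $r=\lceil\beta_0^2\rceil$. Carry out the construction in dimension $n_0=\lfloor n/r\rfloor$.

Divide the $n$ variables into $n_0$ groups of size $r$ and a remainder. Let $Ax=b$ make the variables in each group equal and fix the remainder at $1$. Take the objective $rf(\bar x)/\mu$, where $\bar x$ is the vector of group averages. Then (1) holds. For $x\in\mathcal F$ and $Ah=0$ we have $\|h/x\|=\sqrt r\,\|\bar h/\bar x\|$, so (2) holds with constant $1$. Each call for this objective is simulated by one call for $f$.

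Suppose that an algorithm makes fewer than $KTt$ calls, and treat its output as one more query. Each query uses at most one step, so the construction handles all of them. By Lemmas 2.4 and 2.5, the output has error at least $n_0^{-6K}\ge n^{-6K}$.

In dimension $n_0$, condition (8) follows from $t^3T^2\le n_1$ and $KT\le n_1$, for a suitable integer $n_1=\Theta(n/\log^6n)$. Take
$$K=\min\{\lfloor L/(8\log n)\rfloor,\ n_1\}.$$
Then $\epsilon\le n^{1-8K}<n^{-6K}$, so $\mathcal N_\beta(n,\epsilon)\ge KTt$.

If $K\le\sqrt{n_1}$, choose $t=1$ and $T=\lfloor\sqrt{n_1}\rfloor$. This gives $KTt=\Omega(\sqrt n\,L/\log^4n)$. Otherwise choose
$$T=\lfloor n_1/K\rfloor,\qquad t=\lfloor(K^2/n_1)^{1/3}\rfloor .$$
Then $KTt\ge(n_1K)^{2/3}/4$. Since $L\le n$ implies $K=\Omega(L/\log^6n)$, the theorem follows. ■

By Lemma 2.4, the theorem remains true if the oracle returns the whole germ of the objective at the query point.

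## 3. A matching algorithm

In this section $\beta\ge1$ is fixed, and implied constants may depend on it. We first extract a global convex lower model from a single call. For $x,y\in\mathcal F$ define
$$f_x(y)=f(x)+\nabla f(x)^T(y-x)+\frac{H_x(y-x)}{8\beta\,(n+e^T(y/x))}.$$

**Lemma 3.1** *If $x\in\mathcal F$, $Ah=0$ and $\|h/x\|\le1/(2\beta)$, then*
$$\tfrac14H_x(h)\le f(x+h)-f(x)-\nabla f(x)^Th\le H_x(h). \tag{11}$$
*Moreover, $f_x$ is convex and $f_x\le f$ on $\mathcal F$.*

Proof: Put $\varphi(s)=f(x+sh)$ and $\rho=\|h/x\|$. By (2), $|\varphi'''|\le\beta\rho\,\varphi''/(1-s\rho)$. Integrating and using $(1-\rho)^\beta\ge\frac12$, we get $\frac12\varphi''(0)\le\varphi''(s)\le2\varphi''(0)$ on $[0,1]$. This implies (11).

For arbitrary $y=x+h\in\mathcal F$, let $D=2\beta(n+e^T(y/x))$. Then (11) applies to $h/D$. By convexity, the middle expression of (11) at $h$ is at least $D$ times its value at $h/D$, hence at least $H_x(h)/(4D)$. Finally, a positive semidefinite quadratic form divided by a positive affine function is convex. ■

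Let $\underline f$ denote the maximum of $f_y$ over the points $y$ queried so far. The next lemma tests a level on a small set.

**Lemma 3.2** *Let $B\subset\mathcal F$ be nonempty, compact and convex, with $\|(y'-y)/y\|\le1/(2\beta)$ for all $y,y'\in B$. Let $\delta>0$, $\Gamma\ge1$ and $\tau$ satisfy*
$$\max_Bf-\tau\le\Gamma\max\{\delta,\ \min_Bf-\tau\}. \tag{12}$$
*Then $O(\log(n\Gamma))$ calls find a queried point $y\in B$ such that $f(y)\le\tau+\delta$, or such that $f_y>\tau$ on $B$.*

Proof: Start at any $y_0\in B$. Let $y_{i+1}$ minimize $\nabla f(y_i)^T(y-y_i)+H_{y_i}(y-y_i)$ over $B$, and put $\varepsilon_i=f(y_i)-\min_Bf$. Compare $y_{i+1}$ with the point one quarter of the way from $y_i$ to a minimizer. By (11), $\varepsilon_{i+1}\le\frac34\varepsilon_i$.

For $y\in B$ and $s=1/(20\beta n)$, (11) also gives
$$-\varepsilon_i\le f(y_i+s(y-y_i))-f(y_i)\le s\,\big(f_{y_i}(y)-f(y_i)\big).$$
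Let $\mu=\max\{\delta,\min_Bf-\tau\}$. If $y_1$ has neither required property, then $\tau<f(y_0)-\varepsilon_0/4$, so $\varepsilon_0\le4\Gamma\mu$. If $y_i$ also has neither property, then
$$\mu\le f(y_i)-\tau\le\varepsilon_i/s\le80\beta n\Gamma(3/4)^i\mu .$$
This bounds $i$. ■

Acceleration extends the test to larger sets, with no assumption on the conditioning of the Hessian.

**Lemma 3.3** *Let $x\in\mathcal F$ have been queried, and let $\tau<f(x)$ and $1\le d\le n$. Let $B\subset\mathcal F$ be nonempty, compact and convex, with diameter at most $d$ in the norm $\|h\|_x=\|h/x\|$. Suppose that*
$$y\ge x/2,\qquad\|y-x\|_x\le\sqrt n,\qquad f_x(y)\le\tau\qquad(y\in B).$$
*Then $O(d^{2/3}\log n)$ calls produce one of two outcomes:*

- *a cut: $\underline f>\tau$ on $B$;*
- *a move: a point $x^+=x+\vartheta(y-x)$ with $y\in B$, $\frac14\le\vartheta\le1$ and $f(x^+)\le f(x)-\frac14(f(x)-\tau)$.*

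Proof: Assume $f(x)=0$, and put $g=\nabla f(x)$ and $s=1/(48\beta n)$. For $h\in B-x$ we have $g^Th+2sH_x(h)\le\tau<0$. So (11) gives $f(x+sh)\le\frac s2g^Th$.

Choose $h\in B-x$ minimizing $g^Th$, and scale $f$ and $\tau$ so that $\frac s2g^Th=-1$. The point $\tilde x=x+sh$ has $f(\tilde x)\le-1$. With $Q=\operatorname{conv}(\{x\}\cup B)$, we now have
$$|\tau|,\quad|g^T(y-x)|,\quad H_x(y-x)\ \le\ n^{O(1)}\qquad(y\in Q). \tag{13}$$
In particular, $f\ge-n^{O(1)}$ on $Q$.

We claim that
$$f(y)\le n^{O(1)}\max\{1,f(\bar y)\}\qquad\text{if }y,\bar y\in Q,\ \|y-\bar y\|_x\le\frac1{8\beta}. \tag{14}$$
Let $\xi=1/(8\beta\sqrt n)$, $y'=(1-\xi)\bar y+\xi x$ and $w=y-y'$. Then $\|w\|_x\le1/(4\beta)$ and $\|w/y'\|\le1/(2\beta)$. By (11) and (13), $f(x\pm w)\le n^{O(1)}$. By convexity, $f(y')$ and $f(y'\pm\xi w)$ are at most $\max\{0,f(\bar y)\}+n^{O(1)}$.

The lower estimate in (11), applied at $y'$ with $h=\pm\xi w$, now bounds both $|\nabla f(y')^Tw|$ and $H_{y'}(w)$ by $n^{O(1)}\max\{1,f(\bar y)\}$. The upper estimate with $h=w$ proves (14).

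Put $\alpha=d^{-2/3}$ and $\rho=1/(16\alpha\beta)$. Fix $p_0\in B$ and start with $u=x$. As long as $K=\{y\in B:\underline f(y)\le\tau\}$ is nonempty, let $p$ be the projection of $p_0$ on $K$ in the norm $\|\cdot\|_x$. Apply Lemma 3.2 to
$$B'=(1-\alpha)u+\alpha\{y\in K:\|y-p\|_x\le\rho\},\qquad\tau'=(1-\alpha)f(u)+\alpha\tau,\qquad\delta=\alpha .$$
If it returns a point $y$ with $f(y)\le\tau'+\alpha$, replace $u$ by $y$. These replacements preserve $u\in Q$ and $f(u)\le1$. Hence (13) and (14) give (12) with $\Gamma=n^{O(1)}$, and each test costs $O(\log n)$ calls.

If instead $f_y>\tau'$ on $B'$, then convexity of $f_y$ shows that the new set $K$ has no point within distance $\rho$ of $p$. Either $K$ becomes empty, which is a cut, or $\|p-p_0\|_x^2$ grows by at least $\rho^2$. This case occurs at most $1+d^2/\rho^2=O(d^{2/3})$ times.

After $\lceil1/\alpha\rceil$ replacements we have $u=x+\vartheta'(y-x)$ with $y\in B$ and $\frac12\le\vartheta'\le1$. Moreover, $f(u)\le\vartheta'(\tau+1)\le\tau/2+1$. Then $x^+=(u+\tilde x)/2$ is a move. ■

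The main algorithm keeps track of the possible orders of magnitude of a solution. Assume $L\ge\sqrt n$. By (1), feasible points satisfy $f(x)\ge f(e)+e^Tx-n$. So an optimal point $x^*$ has $e^Tx^*\le n$, and $f(e)-f^*\le n$. Put $\eta=\epsilon/(2n)$ and
$$\Omega=\{q\in\mathcal F: q\ge\eta e,\ e^Tq\le n\}.$$
The point $(1-\eta)x^*+\eta e$ shows that $\min_\Omega f\le f^*+\epsilon/2$.

Cover $\Omega$ by the nonempty *cells* $\Omega_c=\{q\in\Omega:c/2\le q\le c\}$, where each $c_i\in[\eta,n]$ has the form $n2^{-j}$ with $j$ an integer. There are $O(L)^n$ cells. Let $D=\lceil n/L\rceil$ and $\gamma=1536D$. For the current iterate $x$ define
$$\omega_c=\max\{0,\ f(x)-\min_{\Omega_c}\underline f\},\qquad\sigma_c=n+e^T(c/x),\qquad W_c=\omega_c^\gamma\sigma_c^{D-1},$$
$$U=\sum_cW_c,\qquad V=\sum_cW_c\sigma_c,\qquad Z=\sum_cW_c\,c,\qquad P=\|Z/x\| .$$
Further, let $z=Z/U$, $M=\|z/x\|$ and $\lambda_i=(z_i/x_i)^2/M^2$, so that $\sum_i\lambda_i=1$. Let $\bar\omega>0$ be a median of the numbers $\omega_c$ with respect to the weights $W_c$. Finally, put
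$$R=\Big\{q\in\Omega:\ q\le2z,\quad\underline f(q)\le f(x)-\frac{\bar\omega}8,\quad\sum_i\lambda_i\frac{q_i}{z_i}\ge\frac14\Big\}.$$

**Algorithm 3.1** *Let $\epsilon>0$ be the accuracy parameter, with $L\ge\sqrt n$, and assume (1) and (2).*

**begin**
  $x:=e$; query $x$;
  **while** $\max_c\omega_c>\epsilon/2$ **do begin**
    Compute $M$, $\bar\omega$ and $R$;
    $\theta:=\sqrt n\,/\,(2\gamma(\sqrt n+M))$;
    Apply Lemma 3.3 with $B=(1-\theta)x+\theta R$ and $\tau=f(x)-\theta\bar\omega/8$;
    **if** the outcome is a move **then** set $x:=x^+$ and query $x$;
  **end**
**end**.

The following lemma shows that cuts and moves both make a fixed amount of progress.

**Lemma 3.4** *In each iteration Lemma 3.3 applies with $d=\max\{1,\sqrt n/D\}$. Each iteration except possibly the last decreases $\Phi=\log(UVP)$ by at least a positive absolute constant.*

Proof: Let $q_c$ minimize $\underline f$ on $\Omega_c$, and put $\bar q=\sum_cW_cq_c/U$. Then
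$$\bar q\in\Omega,\qquad z/2\le\bar q\le z,\qquad\underline f(\bar q)\le f(x)-\frac1U\sum_cW_c\omega_c. \tag{15}$$
So $\bar q\in R$, and $B$ is nonempty. The diameter of $B$ and the distances $\|y-x\|_x$ for $y\in B$ are at most $\theta(\sqrt n+2M)\le\sqrt n/\gamma$. The other hypotheses follow from $\theta\le\frac12$ and the convexity of $f_x$. The iterates remain in $\Omega$, and no $\omega_c$ ever increases.

*The case of a cut.* Use primes for the new values. None of $U,V,P$ increases, so we may assume $U'\ge\frac78U$.

The cells with $\omega_c\ge\bar\omega$ had weight at least $U/2$, and they lost at most $U/8$. Those among them with $\omega_c'<\bar\omega/2$ lost at least half of their weight, so their new weight is at most $U/8$. Thus the cells with $\omega'_c\ge\bar\omega/2$ have new weight at least $U/4$.

By (15), the new mean satisfies $\bar q'\le2z$ and $\underline f'(\bar q')\le f(x)-\bar\omega/8$. By convexity, $\underline f'((1-\theta)x+\theta\bar q')\le\tau$, so the cut implies $\bar q'\notin R$. Hence $\bar q'$ violates the last inequality defining $R$. Since $Z'\le Z$, we obtain
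$$\frac{P'^2}{P^2}\le\sum_i\lambda_i\frac{Z_i'}{Z_i}\le2\sum_i\lambda_i\frac{\bar q_i'}{z_i}<\frac12 .$$

*The case of a move.* Now $x^+=(1-a)x+aq$, where $q\in R$ and $\theta/4\le a\le\theta$. The objective drops by at least $\theta\bar\omega/32$.

Let $\omega'_c$ be the new values of $\omega_c$. Compute the other primed quantities from $\omega_c'$ and the auxiliary vector $x'=x+aq$. Since $x'\ge x$, we have $W'_c\le W_c$, $U'\le U$, $V'\le V$ and $P'\le P$. Since $x^+\ge(1-a)x'$, the actual new potential satisfies
$$\Phi^+\le\log(U'V'P')+6D\theta=\log(U'V'P')+\frac{\gamma\theta}{256}.$$
Each cell with $\omega_c\le\bar\omega$ has its weight multiplied by at most $(1-\theta/32)^\gamma\le1-\gamma\theta/64$. So $U'\le(1-\gamma\theta/128)U$, and
$$\Phi-\Phi^+\ge\frac{\gamma\theta}{256}+\log\frac V{V'}+\log\frac P{P'}. \tag{16}$$

If $M\le\sqrt n$, then $\gamma\theta\ge\frac14$ and we are done. Suppose that $M>\sqrt n$, and put $r_i=(Z_i'/x_i')/(Z_i/x_i)\in[0,1]$. If $\sum_i\lambda_ir_i\le\frac{15}{16}$, then $P'^2\le\frac{15}{16}P^2$ and we are again done.

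Otherwise $q\in R$ gives $\sum_i\lambda_ir_iq_i/z_i\ge\frac14-\frac2{16}=\frac18$. Convexity of $\sigma\mapsto\sigma^D$ then yields
$$V-V'\ge D\sum_cW_c'(\sigma_c-\sigma_c')=Da\sum_i\frac{Z_i'}{x_i'}\frac{q_i}{x_i}=DaUM^2\sum_i\lambda_ir_i\frac{q_i}{z_i}\ge\frac{D\theta UM^2}{32}.$$
Since $V=U(n+e^T(z/x))\le U\sqrt n(\sqrt n+M)$, it follows that
$$\frac{V-V'}V\ge\frac D{64\gamma}\cdot\frac{M^2}{(\sqrt n+M)^2}\ge\frac D{256\gamma}.$$
This is an absolute constant, so (16) completes the proof. ■

Counting the iterations gives the upper bound.

**Theorem 3.5** *For fixed $\beta\ge1$ and $L\ge\sqrt n$, Algorithm 3.1 returns a strictly feasible $x$ with $f(x)\le f^*+\epsilon$ after*
$$O\Big(\big((nL)^{2/3}+n^{1/3}L\big)\log^2n\Big)$$
*oracle calls.*

Proof: At termination, $f(x)\le\min_\Omega\underline f+\epsilon/2\le f^*+\epsilon$.

Initially $\omega_c\le n$ and $e^Tc\le2n$ for every cell, so $\Phi\le O(n\log L+D\log n)$. Before termination we have $V\ge U\ge(\epsilon/2)^\gamma$ and $P\ge U\eta/n$, so $\Phi\ge-O(DL)$. By Lemma 3.4, the number of iterations is $O(n\log L+DL)=O(DL\log n)$.

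Since $D\le2\sqrt n$, each iteration uses $O((\sqrt n/D)^{2/3}\log n)$ calls. The total is $O((nD)^{1/3}L\log^2n)$, and $D\le n/L+1$. ■

For fixed $\beta$, the short-step barrier method solves $(P)$ under (1) and (2) in $O(\sqrt n\,L)$ Newton steps, with one call per step [7, 14]. Together with Theorems 2.6 and 3.5, this gives our final result.

**Theorem 3.6** *For each $\beta\ge1$ there are constants $c,C>0$ such that, for all sufficiently large $n$ and $8\log n\le L\le n$,*
$$\frac c{\log^8n}\ \le\ \frac{\mathcal N_\beta(n,\epsilon)}{\min\{\sqrt n\,L,\ (nL)^{2/3}\}}\ \le\ C\log^2n .\qquad■$$

## 4. Conclusion

We have considered deterministic algorithms for centered LCCO problems with a fixed compatibility constant $\beta\ge1$. Up to logarithmic factors, the bound $\sqrt n\,L$ on the number of oracle calls is optimal for $8\log n\le L\le\sqrt n$. For $\sqrt n\le L\le n$ it can be lowered to $(nL)^{2/3}$, and no further. For $L>n$ our bounds do not match: up to logarithmic factors they are $n^{4/3}$ from below and $n^{1/3}L$ from above.

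The lower bound uses nonquadratic objectives and does not cover randomized algorithms. Algorithm 3.1 sums over exponentially many cells, and we do not know whether its oracle bound can be attained in polynomial time.
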